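# Round Complexity of Decentralized Charging Coordination on Radial Feeder Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Decentralized charging methods for plug-in electric vehicles (PEVs) are often called scalable because each iteration is cheap. This paper studies how many iterations are necessary. We consider $n$ PEVs with private convex Lipschitz costs over $T$ time slots, a radial network with capacity-constrained lines, and an aggregator that exchanges messages with every PEV once per round. We associate with each network an integer $\tau$, its elimination depth. If $T$ exceeds a fixed polylogarithm of $n$ and $\tau\ge2$, we prove that the worst-case number of rounds needed for accuracy $1/n$ lies between $T^{(\tau-1)/10}$ and $T^{3\tau}$. The upper bound uses only prices and best responses. The lower bound holds for every randomized protocol, even with unlimited computation and replies of $(nT)^{\log_2(nT)}$ bits. Moreover, on all radial networks with a bounded number of lines and PEVs per bus, including a single unbranched feeder, the round complexity is $n^{1/2+o(1)}$ for horizons between $(\log n)^{\omega(1)}$ and $n^{o(1)}$.**

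## I. Introduction

A large fleet of plug-in electric vehicles (PEVs) can overload a distribution network unless its charging is coordinated. Since the preferences of the users are private, coordination usually takes the form of repeated exchanges between the PEVs and an aggregator. Each exchange takes time, so the number of exchanges limits how quickly the fleet can reach a good schedule.

Several decentralized methods account for network constraints [1], [2], [3]. In particular, Martinez-Piazuelo, Quijano, and Ocampo-Martinez [1] give primal-dual dynamics that handle feeder capacities under a general smooth convex objective. They observe that the number of variables updated by each participant does not grow with the fleet, and they leave open the convergence rate and the effect of communication delays. Behind both issues lies a question that does not depend on any particular dynamics: on which feeder networks is fast coordination possible at all?

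The available results do not settle this question. The experiments in [4] show that a neighbor-to-neighbor method slows down on long feeders, and the lower bounds in [5] depend on the communication graph. An aggregator, however, reaches every PEV in one hop. The authors in [6], [7] study the total number of bits rather than the number of rounds. The multi-round bounds in [8] restrict the form of the algorithm, while those in [9], [10] concern oracle queries to a high-dimensional function. The tradeoffs in [11] allow arbitrary messages, but concern at most logarithmically many rounds. On the algorithmic side, tree structure gives nearly linear centralized running time [12]. One might therefore expect radial networks to need few rounds.

In this paper, we show that this is true only for networks that can be taken apart in few phases. The contributions are threefold. First, we define the elimination depth of a radial network and give a price-based protocol whose number of rounds is exponential in that depth. Second, as our main result, we prove that this exponential dependence is unavoidable on every radial network and for every protocol, under worst-case convex costs and a sufficiently large polylogarithmic horizon. Third, we obtain the sharp exponent $1/2$ in the fleet size for networks of bounded degree and horizons between $(\log n)^{\omega(1)}$ and $n^{o(1)}$.

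The upper bounds adapt classical tools: nested decomposition [13], cutting planes with primal recovery [14], and interior-point decomposition [15], [16]. The lower bound is a reduction from pointer chasing [17]. It borrows the recursive checking of a computation from [18], the use of polynomial fingerprints against false claims from [19], and the codes of [20]. The new step is an encoding of a long pointer chain by low-dimensional convex costs and radial capacity constraints, in which errors do not grow exponentially along the chain.

Section II states the problem, and Section III presents the upper bounds. Section IV develops the lower bound, and Section V combines the two. Section VI concludes the paper. The proofs are collected in the Appendix.

## II. Problem Statement

A *radial network* $\mathcal N$ is a rooted tree of buses $\mathcal F$, together with an assignment of the PEVs $\mathcal V=\{1,\dots,n\}$ to buses. A bus may host any number of PEVs. Line $z$ feeds bus $z$ from its parent, or from the substation if $z$ is the root. Let $\mathcal V^z$ be the set of PEVs at or downstream of $z$, and let $n^z=|\mathcal V^z|$. There are $T\ge2$ time slots, and throughout we write

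$$L=\lceil\log_2(nT)\rceil.$$

PEV $i$ selects a profile $\mathbf x^i\in\mathbb R^T$. The feasible set $\mathcal X$ is given by

$$0\le x^i_k\le d^i_k,\qquad \sum_{k=1}^T x^i_k\le e^i,\qquad\forall i,k,\tag{1a}$$

$$\sum_{i\in\mathcal V^z}x^i_k\le c^z_k,\qquad\forall z,k,\tag{1b}$$

where $d^i_k\in[0,1]$ and $e^i,c^z_k\ge0$. These are the constraints of [1], after normalizing the units and eliminating the fictitious slot. The goal is to find

$$J^*=\min_{\mathbf x\in\mathcal X}J(\mathbf x),\qquad J(\mathbf x)=J_0\Big(\sum_i\mathbf x^i\Big)+\sum_iJ_i(\mathbf x^i).\tag{2}$$

An *$\varepsilon$-solution* is a point $\mathbf x\in\mathcal X$ with $J(\mathbf x)\le J^*+\varepsilon$.

*Standing Assumption 1:* The functions $J_0,\dots,J_n:\mathbb R^T\to\mathbb R$ are convex and $1$-Lipschitz for $\|\cdot\|_1$. The network, the data in (1), and $J_0$ are public. For $i\ge1$, only PEV $i$ knows $J_i$. □

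*Standing Assumption 2:* In each round, the aggregator sends an arbitrary message to each PEV, and all PEVs then reply simultaneously with $b$ bits each. After the last round, the aggregator sends a final message and each PEV selects its profile. Computation is unrestricted, and shared randomness is allowed. □

The aggregator may forward all the replies, so direct communication among the PEVs is covered as well.

*Definition 1:* The *round complexity* $\mathcal R(\mathcal N,T)$ is the least number of rounds with the following property. For every choice of the public data on $\mathcal N$, some protocol with $b=2^{L^2}$ returns a $(1/n)$-solution with probability at least $2/3$, whatever the private costs are. □

This generous value of $b$ strengthens the lower bound. Our protocols use much shorter messages.

## III. Elimination Depth and Nested Price Coordination

A *region* is a nonempty connected set of buses. Its *top bus* is its bus nearest to the root.

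*Definition 2:* Let $\kappa\ge1$ be an integer. The *elimination depth* of a region $\mathcal C$ is $\tau_\kappa(\mathcal C)=0$ if $\mathcal C$ hosts no PEV. Otherwise,

$$\tau_\kappa(\mathcal C)=1+\min_{\mathcal S\subseteq\mathcal C,\ 1\le|\mathcal S|\le\kappa}\ \max_{\mathcal C'}\ \tau_\kappa(\mathcal C'),$$

where $\mathcal C'$ ranges over the components of $\mathcal C\setminus\mathcal S$, and an empty maximum is zero. We write $\tau_\kappa(\mathcal N)=\tau_\kappa(\mathcal F)$. □

Thus, $\tau_\kappa$ counts the phases needed to remove all PEVs when each phase deletes up to $\kappa$ buses from every remaining component. If every bus hosts a PEV, then $\tau_1$ is the tree-depth [21]. A large elimination depth always has the following cause.

*Lemma 1:* If $h\ge1$ and $\tau_\kappa(\mathcal C)\ge h+1$, then $\mathcal C$ contains $\kappa+1$ disjoint regions, each with $\tau_\kappa\ge h$. In particular, $\tau_\kappa(\mathcal N)\le1+\log_2n\le L$. □

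Definition 2 suggests a protocol. Once the prices at the buses of $\mathcal S$ are fixed, the components of $\mathcal C\setminus\mathcal S$ decouple. The aggregator can therefore search for these prices by cutting planes, while treating the components recursively and in parallel.

*Theorem 1:* For every radial network and every $\varepsilon\in(0,1]$, a deterministic protocol finds an $\varepsilon$-solution in at most $K^{\tau_T(\mathcal N)}$ rounds, where

$$K=\Big\lceil3T^2\ln\frac{12n^2T^2(L+1)}{\varepsilon}\Big\rceil.$$

A queried PEV receives a price vector and returns an approximate best response and its cost. All messages have $O(T\log(nT/\varepsilon))$ bits. □

When the elimination depth is large, a standard interior-point method is faster. We include a finite-precision version for completeness.

*Proposition 1:* For every radial network and every $\varepsilon\in(0,1]$, a deterministic protocol finds an $\varepsilon$-solution in $O(\sqrt{nT}\log(nT/\varepsilon))$ rounds, with messages of $O(T^2\log(nT/\varepsilon))$ bits. □

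## IV. A Lower Bound for Every Radial Network

Our main result is the following.

*Theorem 2:* Let $q$ be a power of two with $256L^3\le q\le T^{1/5}$, let $\kappa\ge q^2$, and suppose that $\tau_\kappa(\mathcal N)\ge2$. Then

$$\mathcal R(\mathcal N,T)\ge\Big(\frac{q}{32L^3}\Big)^{\tau_\kappa(\mathcal N)-1}.$$

The bound holds even if $J_0=0$, all PEVs have the same constraints (1a), and all costs are infinitely differentiable. □

We construct instances whose solutions reveal the end of a long chain of private table lookups. The difficulty is that convexity lets a PEV mix correct and incorrect values, and a small incorrect fraction can be amplified at every step. To prevent this, we divide the chain recursively into stages and provide many copies of each stage. A fingerprint of the current state determines which copies are used. Incorrect states are then mostly sent to copies that the correct state does not use, where they cannot corrupt it.

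### A. Construction of the Hard Instances

Set $D=\tau_\kappa(\mathcal N)-1$ and $m=2L^3$. Let $\ell$ be the power of two in $[8m,16m)$, and let $r=q/\ell$. Then $r\ge16$ and $\ell\ge4D$. Partition the field $\mathbb F_q$ into sets $\mathcal A_1,\dots,\mathcal A_r$ of size $\ell$.

*1) The chain:* Let $\mathcal U=\{0,1\}^{2L^2}$ be the set of *keys*, fix $u_0\in\mathcal U$, and let $N=r^D$. The private data are maps $H_1,\dots,H_N:\mathcal U\to\mathcal U$. They define $u_t=H_t(u_{t-1})$.

*2) The nodes:* Let $\mathcal W$ be the rooted tree of depth $D$ in which each non-leaf node $w$ has the $q^2$ children $w(a,s)$, with $a,s\in\mathbb F_q$. The children with $a\in\mathcal A_j$ form *stage* $j$.

The root is assigned the interval $\{1,\dots,N\}$. A child in stage $j$ is assigned the $j$-th of $r$ equal consecutive parts of its parent's interval. Let $F_w$ be the composition, in order, of the maps $H_t$ in the interval of $w$. At a leaf, $F_w$ is a single map $H_t$.

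*3) Placement in the network:* We give each node $w$ of depth $h$ a region $\mathcal C_w$ with $\tau_\kappa(\mathcal C_w)\ge D+1-h$, starting with $\mathcal F$ at the root. If $w$ is not a leaf, Lemma 1 provides $q^2+1$ disjoint subregions with $\tau_\kappa\ge D-h$. We give $q^2$ of them to the children, and assign to $w$ a PEV in the remaining one. A leaf is assigned a PEV in its own region. Distinct nodes receive distinct PEVs, and the regions of nodes of equal depth are disjoint.

*4) States and claims:* A *state* of depth $h\le D$ is a tuple $\sigma\in\mathcal U^{h+1}$. Its last key is denoted by $\bar\sigma$. Its bits are the coefficients of a polynomial $P_\sigma$ over $\mathbb F_2$ of degree less than $m$. Let $\mathbf g(\sigma)\in\{0,1\}^{q^4}$ be the indicator vector of the graph of $P_\sigma$ over $\mathbb F_{q^2}$. The polynomials of distinct states of equal depth agree at fewer than $m$ points of any extension field. Hence, for such states,

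$$\|\mathbf g(\sigma)\|_1=q^2,\qquad\mathbf g(\sigma)^\top\mathbf g(\sigma')\le m.\tag{3}$$

At the root, only the state $(u_0)$ is *admissible*. At a child $w(a,s)$, the admissible states are the $(\sigma',u)$ such that $\sigma'$ has the depth of $w$ and $P_{\sigma'}(a)=s$.

A *claim about $\sigma$* at $w$ is a pair $[\sigma;v]$, with $\sigma$ admissible at $w$ and $v\in\mathcal U$. It is *true* if $v=F_w(\bar\sigma)$, and *false* otherwise. Leaves are allowed only true claims. All other nodes are allowed both kinds.

*5) Footprints:* For each $h=0,\dots,D-1$, introduce a group of coordinates. It consists of *registers* $0,\dots,r$, each with $q^4$ coordinates, and one *permit* coordinate for each $(a,s)\in\mathbb F_q^2$. The *footprint* of a claim $[\sigma;v]$ at a node $w$ of depth $h$ is the vector with the following entries, and zeros elsewhere.

- If $w$ is not a leaf, then in group $h$ it has $+\mathbf g(\sigma,\bar\sigma)$ in register $0$ and $-\mathbf g(\sigma,v)$ in register $r$. It also has $+1/\ell$ on the permit $(a,P_\sigma(a))$, for every $a\in\mathbb F_q$.
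- If $w=w'(a,s)$ belongs to stage $j$ and $\sigma=(\sigma',u)$, then in group $h-1$ it has $-\mathbf g(\sigma',u)$ in register $j-1$ and $+\mathbf g(\sigma',v)$ in register $j$. It also has $-1$ on the permit $(a,s)$.

A *weighting* assigns nonnegative weights to the allowed claims at every node, with total weight one at the root and at most one at each other node. Let $\boldsymbol\zeta_w$ be the weighted sum of the footprints at $w$. Its entries lie in $[-1,1]$.

*6) Costs and capacities:* Reserve two time slots $k^+,k^-$ for each coordinate $k$. This uses

$$2D\big((r+1)q^4+q^2\big)\le4Drq^4\le q^5\le T$$

slots. Let $X(\boldsymbol\zeta)$ be the profile equal to $(1\pm\zeta_k)/2$ in slot $k^\pm$, and to $1/2$ in each unused slot. Set $d^i_k=1$ and $e^i=T/2$.

For the PEV $i$ assigned to $w$, let $\mathcal Q^i$ be the polytope of all possible profiles $X(\boldsymbol\zeta_w)$. For an unassigned PEV, let $\mathcal Q^i=\{X(\mathbf0)\}$. Define

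$$\bar J_i(\mathbf x^i)=\min_{\mathbf y\in\mathcal Q^i}\|\mathbf x^i-\mathbf y\|_1,\qquad\bar J(\mathbf x)=\sum_i\bar J_i(\mathbf x^i).$$

For each non-leaf node $w$ of depth $h$, the line $z$ feeding the top bus of $\mathcal C_w$ has capacity $n^z/2$ in the slots of group $h$. All other capacities equal $n$.

Only the costs of the leaf PEVs depend on the private maps, and each of them depends on a single map.

### B. Analysis of the Hard Instances

Given a weighting and a non-leaf node $w$ of depth $h$, define the *imbalance* $\boldsymbol\beta_w$ as the group-$h$ part of

$$\boldsymbol\zeta_w+\sum_{a,s}\boldsymbol\zeta_{w(a,s)}.$$

Let $B_w$ be the sum of $\|\boldsymbol\beta_{w'}\|_1$ over the non-leaf nodes in the subtree of $w$, including $w$. The feeder constraints control these imbalances.

*Lemma 2:* We have $\min_{\mathcal X}\bar J=0$. Moreover, let $\mathbf x\in\mathcal X$, and take any weighting that represents a nearest point of $\mathcal Q^i$ to $\mathbf x^i$ for each assigned PEV. Then $B_{\rm root}\le4n\bar J(\mathbf x)$. □

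For a state $\sigma$ of the same depth as $w$, let $f_w(\sigma)$ be the weight at $w$ of the false claims about $\sigma$. Let $o_w(\sigma)$ be the weight at $w$ of all claims about other states. The next lemma is the key estimate.

*Lemma 3:* Let $\theta=1/(4rD)$. For every weighting, node $w$, and state $\sigma$ of the same depth as $w$,

$$f_w(\sigma)\le\theta\,o_w(\sigma)+2\theta B_w.\qquad\square$$

Finally, we use a version of the classical pointer-chasing bound [17].

*Lemma 4:* Let $H_1,\dots,H_N$ be independent and uniformly random, and let each PEV know at most one of them. After $N-1$ rounds of a deterministic protocol with $b=2^{L^2}$, any function of the replies equals $u_N$ with probability less than $1/2$. □

Lemmas 2 and 3 show that an accurate schedule reveals $u_N$, and Lemma 4 shows that this takes $N$ rounds.

## V. Round Complexity of Radial Networks

Theorems 1 and 2 determine the logarithm of the round complexity, network by network, up to an absolute constant factor.

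*Theorem 3:* Let $\mathcal N$ be a radial network, let $T\ge(8L)^{30}$, and suppose that $\tau=\tau_T(\mathcal N)\ge2$. Then

$$T^{(\tau-1)/10}\le\mathcal R(\mathcal N,T)\le T^{3\tau}.\qquad\square$$

In this range of horizons, a family of networks can therefore be coordinated in a number of rounds polynomial in $T$ if and only if its elimination depth $\tau_T$ is bounded. For networks of bounded degree, the exponent can be identified.

*Theorem 4:* Fix $\Delta$, and consider any sequence of radial networks with $n\to\infty$ in which each bus has at most $\Delta$ incident lines and PEVs in total.

1. If $T=\lceil(\log_2n)^a\rceil$ for a fixed $a\ge16$, then $\mathcal R(\mathcal N,T)\ge n^{1/2-8/a}$ for all large $n$.
2. If $\log T/\log\log n\to\infty$ and $\log T/\log n\to0$, then $\mathcal R(\mathcal N,T)=n^{1/2+o(1)}$. □

*Example 1 (Three topologies):* Place one PEV at each of $n$ buses, and take $T$ as in part 2 of Theorem 4. A star has $\tau_T\le2$, so $n^{o(1)}$ rounds suffice. An unbranched feeder needs $n^{1/2+o(1)}$ rounds. A balanced binary tree also needs $n^{1/2+o(1)}$ rounds, although its diameter is logarithmic. All three networks have the same numbers of variables and constraints. □

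*Remark 1 (Rates and delays):* The hard costs are smooth and separable over the PEVs, so they satisfy the assumptions of [1]. The lower bounds thus apply to sampled and quantized implementations of the dynamics proposed there. More generally, suppose that uplink messages take at least $t_d$ time units to arrive, and that the transmissions of a PEV in each window of length $t_d$ are described by $2^{L^2}$ bits. Each window can be simulated by one round. Hence, no method can guarantee a $(1/n)$-solution before time $t_d\,\mathcal R(\mathcal N,T)$. □

*Remark 2 (Scope):* The lower bounds are asymptotic and concern worst-case convex costs. Costs described by a few parameters can simply be uploaded. Some growth of $T$ is also necessary under Definition 1. Indeed, a sufficiently accurate table of $J_i-J_i(\mathbf0)$ has $2^{O(TL)}$ bits, so one round suffices when $T$ is a small enough multiple of $L$. We have not optimized the constants in the exponents. □

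## VI. Concluding Remarks and Future Work

For general convex costs and sufficiently long horizons, the elimination depth of the feeder network governs the number of rounds needed for charging coordination. Nested price coordination is optimal up to a polynomial on every radial network with $\tau_T\ge2$. In the regime of Theorem 4, part 2, interior-point decomposition is optimal up to a factor $n^{o(1)}$.

Future work could determine the exact base of the exponential in Theorem 3, and the round complexity for fixed horizons with short messages.

## Appendix

### A. Proof of Lemma 1

This is the classical packing argument for subtrees of a tree. Call a subregion of $\mathcal C$ *deep* if it has $\tau_\kappa\ge h$. Among the deep regions that avoid all previously selected top buses, repeatedly select one whose top bus is farthest from the root.

If a later region met an earlier one, it would contain the top bus of the earlier one, since its own top bus is no farther from the root. Hence, the selected regions are disjoint. If the process stopped after at most $\kappa$ selections, deleting the selected top buses would leave no deep component. This would give $\tau_\kappa(\mathcal C)\le h$, a contradiction.

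By induction, a region with $\tau_\kappa\ge h+1$ hosts at least $(\kappa+1)^h$ PEVs, which proves the last statement. ■

### B. Proof of Theorem 1

We may assume that $J_i(\mathbf0)=0$ and $c^z_k\le n^z$. Set $\xi=\varepsilon/(2n(L+1))$.

A *plan* specifies a flow $\mathbf0\le\mathbf f^z\le\mathbf c^z$ for each line. For each PEV, it specifies a profile satisfying (1a) and a number $s^i\ge J_i(\mathbf x^i)$. Each bus has a price $\boldsymbol\pi^z\in[-3,3]^T$, and the substation has price zero. Writing $z(i)$ for the bus of PEV $i$ and $p(z)$ for the parent of $z$, define

$$\mathcal L=\sum_i\big(s^i+(\boldsymbol\pi^{z(i)})^\top\mathbf x^i\big)+\sum_z(\boldsymbol\pi^{p(z)}-\boldsymbol\pi^z)^\top\mathbf f^z+J_0(\mathbf f^{\rm root}).$$

The coefficient of $\boldsymbol\pi^z$ is the mismatch $\mathbf m^z$, equal to the load at $z$ plus its outflow minus its inflow. Its entries lie in $[-n,n]$.

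For a region $\mathcal C$ with $n_{\mathcal C}$ PEVs, let $\mathcal L_{\mathcal C}$ collect the terms of those PEVs and of the lines with an end in $\mathcal C$. Here $J_0$ is counted with the root line. For fixed prices outside $\mathcal C$, let $G_{\mathcal C}=\max_{\boldsymbol\pi_{\mathcal C}}\min_{\rm plan}\mathcal L_{\mathcal C}$. We show by induction on $h=\tau_T(\mathcal C)$ that $K^h$ rounds suffice to find a plan with

$$\max_{\boldsymbol\pi_{\mathcal C}}\mathcal L_{\mathcal C}\le G_{\mathcal C}+(h+1)n_{\mathcal C}\,\xi.\tag{4}$$

If $h=0$, all the relevant data are public, and the minimax theorem gives such a plan without communication.

Let $h\ge1$, and take an optimal set $\mathcal S$ in Definition 2. For given prices $\boldsymbol\pi_{\mathcal S}$, the function $\mathcal L_{\mathcal C}$ separates into the functions $\mathcal L_{\mathcal C'}$ of the components, the terms of the PEVs at $\mathcal S$, and public line terms. The aggregator treats the components in parallel by induction and minimizes the public terms exactly. Meanwhile, each PEV at $\mathcal S$ minimizes its own term to within $\xi$. It can do so with the stated message length by using a rounded price, rounding its profile down, and rounding its cost up.

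After at most $K^{h-1}$ rounds, this gives a plan. For that plan, $A=\max_{\boldsymbol\pi_{\mathcal C\setminus\mathcal S}}\mathcal L_{\mathcal C}$ is an affine function of the prices on $\mathcal S$. At the queried prices,

$$A(\boldsymbol\pi_{\mathcal S})\le G_{\mathcal C}+hn_{\mathcal C}\xi.\tag{5}$$

Moreover, $A$ varies by at most $V=6nT^2$ over the cube $\mathcal P=[-3,3]^{|\mathcal S|T}$.

Start from $\mathcal P_1=\mathcal P$. For $j=1,\dots,K$, query the centroid $\boldsymbol\pi_j$ of $\mathcal P_j$, obtain $A_j$, and set

$$\mathcal P_{j+1}=\{\boldsymbol\pi\in\mathcal P_j:A_j(\boldsymbol\pi)\ge A_j(\boldsymbol\pi_j)\}.$$

If some $A_j$ is constant, its plan already satisfies (4). Otherwise, each cut through the centroid retains at most a fraction $1-1/e$ of the volume [22]. Thus, the relative volume of $\mathcal P_{K+1}$ is less than $(\xi/V)^{|\mathcal S|T}$.

For every $\boldsymbol\pi\in\mathcal P$, some point $\boldsymbol\pi'$ of $\boldsymbol\pi+(\xi/V)(\mathcal P-\boldsymbol\pi)$ is therefore removed by some cut $j$. Consequently,

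$$A_j(\boldsymbol\pi)\le A_j(\boldsymbol\pi')+\xi\le A_j(\boldsymbol\pi_j)+\xi.$$

By (5), $\max_{\mathcal P}\min_jA_j$ is at most the right-hand side of (4). By the minimax theorem, some convex combination of the $A_j$ obeys the same bound on all of $\mathcal P$. Since $\mathcal L_{\mathcal C}$ is convex in the plan, the corresponding combination of plans satisfies (4).

For the whole network, weak duality gives $G_{\mathcal F}\le J^*$. With $M=\sum_z\|\mathbf m^z\|_1$, we obtain

$$\sum_iJ_i(\mathbf x^i)+J_0(\mathbf f^{\rm root})+3M\le J^*+\varepsilon/2.$$

The load $\sum_{i\in\mathcal V^z}\mathbf x^i$ equals $\mathbf f^z$ plus the sum of the mismatches at or below $z$. Visit the lines from the leaves upward, and reduce the downstream profiles just enough to remove each overload. By induction, the total reduction below each line, in each slot, is at most the sum of the absolute mismatches below it. Hence, the profiles change by at most $M$ in total, and the new aggregate load is within $2M$ of $\mathbf f^{\rm root}$.

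The resulting schedule is feasible and costs at most $J^*+\varepsilon/2$. Rounding it down to multiples of $\varepsilon/(4nT)$ gives an $\varepsilon$-solution, which the aggregator sends to the PEVs. ■

### C. Proof of Proposition 1

We use the following facts from [15] and [23, Ch. 4]. Every convex body in $\mathbb R^d$ has an $O(d)$-self-concordant barrier, and the parameters add when barriers are summed. Let $\Phi$ be a $\nu$-self-concordant barrier with local norms $\|\cdot\|_{\omega}$ and $\|\cdot\|^*_{\omega}$. For interior points $\omega,y$, let $s=\|y-\omega\|_\omega$.

- (F1) The open unit ball of $\|\cdot\|_\omega$ around $\omega$ lies in the domain. If $s<1$, then $(1-s)^2\nabla^2\Phi(\omega)\preceq\nabla^2\Phi(y)\preceq(1-s)^{-2}\nabla^2\Phi(\omega)$, and $\|\nabla\Phi(y)-\nabla\Phi(\omega)-\nabla^2\Phi(\omega)(y-\omega)\|_\omega^*\le s^2/(1-s)$.
- (F2) $\|\nabla\Phi(\omega)\|^*_\omega\le\sqrt\nu$ and $\nabla\Phi(\omega)^\top(y-\omega)\le\nu$.
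- (F3) $(\nabla\Phi(y)-\nabla\Phi(\omega))^\top(y-\omega)\ge s^2/(1+s)$.
- (F4) If $t>0$ and $\|\nabla\Phi(\omega)+t\mathbf a\|^*_\omega\le1/5$, then $\omega$ minimizes $\mathbf a^\top\omega$ to within $2\nu/t$.

Normalize all costs to vanish at zero. Set $\rho=\varepsilon/(16nT)$, $\omega=(\mathbf x,s^0,\dots,s^n)$, and $\mathbf a^\top\omega=\sum_{i=0}^ns^i$. The aggregator holds a barrier for the body

$$\operatorname{dist}_\infty(\mathbf x,\mathcal X)\le\rho,\qquad J_0\Big(\sum_i\mathbf x^i\Big)\le s^0,\qquad\max_i|s^i|\le4nT.$$

PEV $i$ holds one for $\mathbf x^i\in[-1,2]^T$, $J_i(\mathbf x^i)\le s^i\le4nT$. Their sum $\Phi$ has $\nu=O(nT)$. Its domain has diameter $\Gamma=\operatorname{poly}(nT)$ and contains the open Euclidean ball of radius $\rho$ around $\omega_0=(\mathbf0,3nT\mathbf1)$.

We maintain $\omega$ and $\mathbf v$ with $\lambda=\|\nabla\Phi(\omega)+\mathbf v\|_\omega^*\le1/5$. By (F1), a Newton step computed with local error at most $0.01$ gives

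$$\lambda\le\frac{0.01+0.21^2/0.79}{0.79}<\frac1{10}.$$

By (F2), we may then multiply $\mathbf v$ by $1\pm1/(11\sqrt\nu)$ while keeping $\lambda\le1/5$.

Start at $\omega_0$, with $\mathbf v$ a rounded value of $-\nabla\Phi(\omega_0)$. Shrink $\mathbf v$ until $\|\mathbf v\|_2\le1/(20\Gamma)$. Since $\|\cdot\|^*_\omega\le\Gamma\|\cdot\|_2$, after a Newton step we may replace $\mathbf v$ by the positive multiple $t\mathbf a$ of norm $1/(20\Gamma)$. Then increase $t$ until $t\ge4\nu/\varepsilon$. This takes $O(\sqrt\nu\log(nT/\varepsilon))$ steps. By (F4), moving the final profile to a nearest point of $\mathcal X$ in $\|\cdot\|_\infty$ and rounding down to multiples of $\rho$ gives an $\varepsilon$-solution.

Each step takes one round, in which the PEVs return the gradients and Hessians of their barriers. To bound the precision, let $\|y-\omega_0\|_2\le\rho/2$. Then (F2) gives $\|\nabla\Phi(y)\|_2\le2\nu/\rho$, and (F3) gives

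$$s-1\le(2\nu/\rho+\|\mathbf v\|_2)\Gamma+s/5.$$

Hence, $s\le\operatorname{poly}(nT/\varepsilon)$ for all such $y$. The eigenvalues of $\nabla^2\Phi(\omega)$ therefore lie between $\Gamma^{-2}$ and $\operatorname{poly}(nT/\varepsilon)$. By (F1) and (F2), rounding the queries and replies to $O(\log(nT/\varepsilon))$ bits per entry gives the required step accuracy. ■

### D. Proof of Lemma 2

Put weight one on the true claim at the root. Suppose that a non-leaf node $w$ has all its weight $\mu$ on the true claim about $\sigma$. Let $v_0=\bar\sigma$, and let $v_j$ be the key obtained from $v_0$ after the first $j$ stages. For each $a\in\mathcal A_j$, put weight $\mu/\ell$ on the true claim $[(\sigma,v_{j-1});v_j]$ at the child $w(a,P_\sigma(a))$. Give all other claims weight zero.

Each stage has total weight $\mu$, so all registers and permits balance. The corresponding profiles satisfy (1a) and have $\bar J=0$.

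Now consider any weighting and a non-leaf node $w$ of depth $h$. Let $z$ be the top bus of $\mathcal C_w$, and let $\mathbf S_w$ be the group-$h$ part of the sum of the vectors $\boldsymbol\zeta$ of the PEVs in $\mathcal V^z$. The region of any other depth-$h$ node is connected and avoids $z$. It thus lies entirely inside or entirely outside the subtree of $z$. Consequently, $\mathbf S_w$ is the sum of $\boldsymbol\beta_{w'}$ over the depth-$h$ nodes whose regions lie in that subtree.

For a coordinate $k$ of group $h$, the profiles $X(\boldsymbol\zeta)$ load line $z$ in slot $k^\pm$ by $(n^z\pm S_{w,k})/2$. The balanced weighting above therefore satisfies (1b), which proves the first statement.

For the second statement, compare these loads with those of $\mathbf x$, which are at most $n^z/2$. This gives

$$\|\mathbf S_w\|_1\le2\sum_{i\in\mathcal V^z}\bar J_i(\mathbf x^i).$$

Moreover, $\boldsymbol\beta_w=\mathbf S_w-\sum_{w'}\mathbf S_{w'}$. Here $w'$ ranges over the depth-$h$ nodes whose top buses lie strictly below $z$, with no other such top bus in between. Their downstream PEV sets are disjoint, so $\|\boldsymbol\beta_w\|_1\le4\bar J(\mathbf x)$. There are at most $n$ nodes, and the result follows. ■

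### E. Proof of Lemma 3

Let $\gamma=m/q^2$ and $\Lambda=(1+\theta)^r(1-\gamma)^{-(r+1)}$. Since $q=r\ell$, $\ell\ge8m$, and $\ell\ge4D$,

$$(r+1)\gamma\le\frac\theta4,\qquad\frac m\ell\le\frac18,\qquad\ln\Lambda\le r\theta+2(r+1)\gamma\le\frac1{2D}.\tag{6}$$

Thus, $\Lambda^D<2$. It suffices to show, for nodes of depth $h$, that

$$f_w(\sigma)\le\theta\,o_w(\sigma)+\theta\Lambda^{D-h}B_w.\tag{7}$$

We use induction from the leaves, where $f_w(\sigma)=0$.

Fix a non-leaf node $w$ and a state $\sigma$, and write $f=f_w(\sigma)$ and $o=o_w(\sigma)$. Let $v_0=\bar\sigma$, let $v_j$ be the key obtained from it after $j$ stages, and set $\sigma_j=(\sigma,v_j)$.

*(Registers)* Register $j$ of $\boldsymbol\beta_w$ is a difference of two nonnegative combinations of vectors $\mathbf g(\cdot)$. Let $y_j^+$ and $y_j^-$ be the weights that the added and the subtracted combination, respectively, place on states other than $\sigma_j$. By construction,

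$$y_0^+=o,\qquad y_r^-=o+f.$$

Let $\eta_j$ be the $1$-norm of this register, and take its inner product with $(\mathbf1-\mathbf g(\sigma_j))/q^2$. This test vector has entries in $[0,\theta]$. By (3), its product with $\mathbf g(\sigma')$ is zero if $\sigma'=\sigma_j$, and lies in $[1-\gamma,1]$ otherwise. Therefore,

$$(1-\gamma)y_j^-\le y_j^++\theta\eta_j,\qquad j=0,\dots,r.\tag{8}$$

*(Permits)* Call the children $w(a,P_\sigma(a))$ *selected*. In stage $j$, only the selected children admit the state $\sigma_{j-1}$.

For $a\in\mathbb F_q$, let $p_a$ be the weight at $w$ of claims about states $\sigma'\ne\sigma$ with $P_{\sigma'}(a)=P_\sigma(a)$. Set $\chi_j=\ell^{-1}\sum_{a\in\mathcal A_j}p_a$. Distinct polynomials agree at fewer than $m$ points, so

$$\sum_{j=1}^r\chi_j\le\frac m\ell\,o.\tag{9}$$

The permits that $w$ supplies to the unselected children of stage $j$ total $o-\chi_j$. Let $\eta'_j$ be the $1$-norm of $\boldsymbol\beta_w$ on the permits of that stage. The unselected children then have total weight at least $o-\chi_j-\eta'_j$.

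All of this weight is counted in $y_{j-1}^-$, which is the weight in stage $j$ of claims about states other than $\sigma_{j-1}$. Hence, summing over the selected children $w'$ of stage $j$,

$$\sum_{w'}o_{w'}(\sigma_{j-1})\le y^-_{j-1}-o+\chi_j+\eta'_j.\tag{10}$$

*(Propagation)* A claim in stage $j$ contributes to $y_j^+$ only if it concerns a state other than $\sigma_{j-1}$, or is a false claim about $\sigma_{j-1}$. Let $B^{(j)}$ be the sum of $B_{w'}$ over the children of that stage. The induction hypothesis and (10) give

$$y_j^+\le y_{j-1}^-+\theta\big(y^-_{j-1}-o+\chi_j+\eta'_j\big)+\theta\Lambda^{D-h-1}B^{(j)}.$$

Set $\delta_j=y_j^--o$. Using (8), we obtain $(1-\gamma)\delta_0\le\gamma o+\theta\eta_0$ and, for $j\ge1$,

$$(1-\gamma)\delta_j\le(1+\theta)\delta_{j-1}+\gamma o+\theta\big(\chi_j+\eta_j+\eta'_j+\Lambda^{D-h-1}B^{(j)}\big).$$

Iterating these inequalities and using (9),

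$$f=\delta_r\le\Lambda\Big((r+1)\gamma+\frac{\theta m}{\ell}\Big)o+\theta\Lambda\|\boldsymbol\beta_w\|_1+\theta\Lambda^{D-h}\sum_jB^{(j)}.$$

By (6), the coefficient of $o$ is at most $2(\theta/4+\theta/8)<\theta$. The remaining terms are at most $\theta\Lambda^{D-h}B_w$, which proves (7). ■

### F. Proof of Lemma 4

Let $Z_t$ consist of the replies in the first $t$ rounds and the keys $u_0,\dots,u_t$. Fixing $Z_t$ imposes a separate condition on each map, so the maps are conditionally independent given $Z_t$. Let $\alpha_t$ be the expected total variation distance between the law of $u_{t+1}$ given $Z_t$ and the uniform law. Then $\alpha_0=0$.

For $1\le t<N$, let $W$ consist of $Z_{t-1}$ and the round-$t$ replies of the PEVs that know $H_{t+1}$. Conditional independence has two consequences:

- The law of $u_t$ given $W$ is its law given $Z_{t-1}$.
- The law of $H_{t+1}$ given $Z_t$ is its law given $W$.

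Let $\varphi(W,u)\in[0,1]$ be the total variation distance from uniform of $H_{t+1}(u)$ given $W$. It follows that

$$\alpha_t=\mathbb E\,\varphi(W,u_t)\le\alpha_{t-1}+\frac1{|\mathcal U|}\sum_u\mathbb E\,\varphi(W,u).$$

Since $N\le n$, the variable $W$ is described by at most $N(nb+2L^2)\le2n^2b$ bits. The entries of $H_{t+1}$ are independent, so $\sum_uI(H_{t+1}(u);W)\le2n^2b$. The inequalities of Pinsker and Jensen now give

$$\alpha_t\le\alpha_{t-1}+\sqrt{n^2b/|\mathcal U|}=\alpha_{t-1}+n2^{-L^2/2}.$$

The hypotheses of Theorem 2 imply $L\ge40$. Thus, $\alpha_{N-1}\le2^{2L-L^2/2}\le1/4$. Any function of $Z_{N-1}$ equals $u_N$ with probability at most $1/4+1/|\mathcal U|<1/2$. ■

### G. Proof of Theorem 2

Let $J_0=0$. For $i\ge1$, let $J_i$ be the convolution of $\bar J_i$ with a fixed smooth probability density supported in the $1$-norm ball of radius $1/(2n^2)$. Then $J_i$ is smooth, convex, $1$-Lipschitz, and uniformly within $1/(2n^2)$ of $\bar J_i$.

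By Lemma 2, a $(1/n)$-solution satisfies $\bar J(\mathbf x)\le2/n$, and every associated weighting has $B_{\rm root}\le8$. The root admits only the state $(u_0)$, so it has no weight on other states. By Lemma 3, its false claims have total weight at most

$$16\theta=\frac4{rD}\le\frac14.$$

Hence, the heaviest claim at the root is $[(u_0);u_N]$.

The polytope of the root's PEV does not depend on the private maps. Fix a rule that takes the profile of this PEV, selects a nearest point of the polytope and weights representing it, and returns the key of the heaviest claim. This rule recovers $u_N$ from every $(1/n)$-solution. Moreover, since the cost of this PEV is the same in all the instances, its profile is a function of the replies and the random choices.

Suppose that a protocol with fewer than $N$ rounds succeeds with probability at least $2/3$ on every instance. Draw the maps uniformly at random. By averaging, some fixed value of the protocol's random choices gives success probability at least $2/3$, which contradicts Lemma 4. Therefore,

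$$\mathcal R(\mathcal N,T)\ge N=r^D\ge\Big(\frac q{32L^3}\Big)^D.\qquad\blacksquare$$

### H. Proof of Theorem 3

Let $q$ be the largest power of two not exceeding $T^{1/5}$. Since $T^{1/10}\ge512L^3$, we have $q>T^{1/5}/2\ge256L^3T^{1/10}$. Theorem 2 with $\kappa=T$ gives the lower bound.

For $\varepsilon=1/n$, Theorem 1 has $K\le9T^2L+1\le T^3$, and its messages have fewer than $2^{L^2}$ bits. This gives the upper bound. ■

### I. Proof of Theorem 4

When at most $\kappa$ buses are deleted from a region, the PEVs at those buses and the remaining components number at most $\kappa\Delta$ in total. By induction, $n\le(\kappa\Delta)^{\tau_\kappa(\mathcal N)}$.

Let $q$ be the largest power of two not exceeding $T^{1/5}$, and let $\kappa=q^2$. In both cases, the hypotheses of Theorem 2 hold for large $n$. Therefore,

$$\log\mathcal R\ge\Big(\frac{\log n}{2\log q+\log\Delta}-1\Big)\log\frac q{32L^3}=\Big(\frac12-\frac{15\log\log n}{2\log T}-o(1)\Big)\log n.$$

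This proves part 1 and the lower bound in part 2. Proposition 1 with $\varepsilon=1/n$ gives the matching upper bound. ■
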